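# Optimal stepwise coalescence of transient compartments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transient-compartment model of Arenzon and Peliti, groups with a Poisson number of founders (parameter $\lambda$) play the Prisoner's Dilemma, grow to at most $K$ agents and are then pooled. Rare cooperators invade only if $\lambda<\ln K$, whatever the benefit-to-cost ratio $b/c$. We determine how far this limit can be moved by merging the compartments in stages, in any order fixed independently of their contents. We assume that capacities add on merging, that the dynamics halts in a full group, and that founder numbers are cut off at $K^{c/b}\ge2\lambda$. For fixed $b/c>1$ and $K\to\infty$, the best invasion threshold is asymptotic to $(b/c)\ln K$. With at most $L$ intermediate steps it is asymptotic to $(b/c)[1-(1-c/b)^{L+1}]\ln K$. We locate both thresholds to within $o(1)$. Up to an additive constant, they are also the thresholds for takeover from every positive initial frequency, and interrupting growth at prescribed times does not improve them. In contrast, no order of merging fully grown groups saves the cooperators once $\lambda$ exceeds a constant multiple of $K^{c/(b+c)}$.

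## I. Introduction

Cooperators can lose inside every mixed group and still spread, if the groups in which they are common leave more descendants. Cycles of isolation, growth and pooling make this possible. They have been studied since the haystack model [1], in microbial populations [2–5] and in compartmentalized replicators [6]. The mechanism needs narrow bottlenecks, because large random samples differ too little from each other.

Arenzon and Peliti [7] made this restriction quantitative. Their compartments receive a Poisson number of founders, with parameter $\lambda$, and hold at most $K$ agents (their $N_{\max}$). Rare cooperators invade when $\lambda<\lambda_0=\ln K$, independently of the benefit $b$ and the cost $c$. Full cooperation is locally stable when $\lambda<\lambda_1\sim K^{c/(b+c)}$. Their concluding section proposes two changes without analyzing them: merging the compartments through a hierarchy of intermediate steps, and halting growth before cooperators disappear from mixed groups.

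Related ingredients have been considered elsewhere. Finite regrouping times, with one global merger per cycle, appear in Refs. [3,4]. Szöllősi and Derényi [8] studied games with two levels of mixing among local populations. Antonovics, Veresoglou and Rillig [9] compared pairwise and diffuse coalescence with dispersal, mainly for neutral species, and asked what happens with public goods. Access to empty space is known to help cooperators during range expansions [10,11], while fusion favors cheaters in fungal colonies [12]. A merger has both effects, since it offers cooperators room and brings them defectors. To our knowledge the order of merging has not been optimized before.

We solve this optimization problem for the model of Ref. [7], at fixed $b/c$ and large $K$, with additive capacities and dynamics that halts at capacity. Stepwise merging multiplies the invasion threshold by $b/c$, and no schedule fixed in advance does better. Equivalently, the capacity needed with $\lambda$ founders falls from $e^{\lambda}$ to $e^{(c/b+o(1))\lambda}$. The bound over all schedules rests on a sharp inequality for trees, in which the complete binary tree is extremal.

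Section II defines the model. Section III obtains the optimal invasion threshold and then treats the phases of full cooperation (C) and full defection (D). Section IV considers interrupted growth.

## II. Compartments That Merge in Stages

### 1. The game

A cooperator pays $c>0$ to give a benefit $b>c$, and a defector pays nothing. We write

$$
r=\frac bc,\qquad \alpha=\frac1{r-1},\qquad \beta=1+\alpha=\frac r{r-1}.
$$

A well-mixed group has $C$ cooperators and $D$ defectors, with $N=C+D$ and $\rho=C/N$. The replicator and growth equations of Ref. [7] are equivalent to

$$
\dot C=(b\rho-c)C,\qquad \dot D=b\rho D. \tag{1}
$$

### 2. Agent-level dynamics: growth up to capacity

By Eq. (1), $D$ never decreases and $D\propto N^\beta$. For $D>0$ the quantity

$$
P=\frac{N^r}{D^{r-1}} \tag{2}
$$

is therefore conserved. It is the size reached when cooperators are exhausted, as found in Ref. [7]. As a function of $(C,D)$ it is convex and homogeneous of degree one, hence subadditive.

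A group of capacity $Q$ follows Eq. (1) until $N=Q$, and then its state is frozen. If this never happens, we take the limit of infinite time. Define the *deficit* $\Delta=1-C_{\rm final}/Q$. Since $D/N\propto N^\alpha$,

$$
\Delta=\min\left\{1,\ \frac DN\left(\frac QN\right)^{\alpha}\right\}, \tag{3}
$$

where $D$ and $N$ are the initial values. If $\Delta<1$, the group ends full, with defector fraction $\Delta$. Otherwise it ends with $P\le Q$ defectors and no cooperators.

Each compartment has capacity $K$ and receives $n$ founders with probability

$$
p_n\propto\frac{\lambda^n}{n!},\qquad 1\le n\le n_{\max}=\lfloor K^{1/r}\rfloor .
$$

Founders are independently cooperators with probability $x$, the frequency in the infinite pool. **We assume throughout that $0<\lambda\le n_{\max}/2$.** A cutoff $n_{\max}$ is allowed in Ref. [7]. For large $K$, ours lies far above $\lambda_0$ and $\lambda_1$. It ensures that capacity never stops a mixed group of founders.

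With probability $\pi=\sum_np_nx^n$, a compartment is *pure* and ends with $K$ cooperators. Otherwise it has $k\ge1$ defecting founders and ends with

$$
\xi=n^r/k^{r-1}\le K
$$

defectors and no cooperators. We set $\xi=0$ for pure compartments, and write $N_{\rm D}=\langle\xi\rangle$ and $\mu=\langle n\rangle$.

### 3. Group-level dynamics: merging schedules

A *schedule* is a finite rooted tree $T$ whose internal nodes have at least two children. Its $V$ leaves are compartments, and we call every node a *block*. An internal block is formed by mixing its children after they have finished growing. If it has $v$ leaves, it then grows with capacity $vK$. The tree may depend on $r$, $K$ and $\lambda$, but not on the founders actually drawn.

Infinitely many independent copies of $T$ are run, and their roots are poured into the pool. One cycle gives

$$
x'=f_T(x)=\frac{\langle C\rangle}{\langle N\rangle}, \tag{4}
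$$

with averages taken over the final state of the root. The height of $T$ is the number of intermediate steps. The tree with one node is the model of Ref. [7]. A tree is *regular* if all leaves have the same depth and all nodes of a given level have the same number of children.

We keep $r$ and the height bound $L$ fixed, with $L=\infty$ meaning no bound. Constants depend only on these two. We always have

$$
p_1/\mu\ge e^{-\lambda},\qquad \mu\le\frac{\lambda}{1-e^{-\lambda}}\le1+\lambda. \tag{5}
$$

As $K\to\infty$, Poisson concentration gives, uniformly for $\lambda\ge\ln K$ and for each fixed real $s$,

$$
p_1/\mu\sim e^{-\lambda},\qquad \langle n^s\rangle\sim\lambda^s. \tag{6}
$$

## III. Results

### A. The invasion threshold

Rare cooperators are multiplied by $R_T=f_T'(0)$ in each cycle. Let $R_L$ be the supremum of $R_T$ over trees of height at most $L$. For finite $L\ge1$, put

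$$
\sigma_L=(r-1)(1-\beta^{-L}),\qquad
H_L=\prod_{j=1}^Lw_j^{-w_j},\qquad
w_j=\frac{\beta^{L-j}}{1+\beta+\dots+\beta^{L-1}}.
$$

For $L=\infty$, put

$$
\sigma_\infty=r-1,\qquad H_\infty=\frac1{1-2^{-\alpha}}.
$$

We drop the index $L$ when it is clear, and define $\gamma=\sigma^\sigma(1+\sigma)^{-1-\sigma}H^{-\sigma}$.

**Result 1.** *Let $1\le L\le\infty$. As $K\to\infty$, uniformly for $\ln K\le\lambda\le n_{\max}/2$,*

$$
R_L\sim\gamma\,Ke^{-\lambda}\,(K/\lambda)^{\sigma}. \tag{7}
$$

The right side equals one at

$$
\Lambda_L=(1+\sigma)\ln K-\sigma\ln\ln K+\ln\frac{\gamma}{(1+\sigma)^\sigma}+o(1),\qquad
1+\sigma=\frac bc\left[1-\left(1-\frac cb\right)^{L+1}\right]. \tag{8}
$$

Fix $\varepsilon>0$ and let $K$ be large. If $\lambda\le\Lambda_L-\varepsilon$, some schedule of height at most $L$ lets cooperators invade (the one-node tree covers $\lambda<\ln K$). If $\lambda\ge\Lambda_L+\varepsilon$, none does.

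We first reduce Result 1 to a deterministic problem on trees. Both averages in Eq. (4) are polynomials in $x$, and $\langle N\rangle=\mu V$ at $x=0$. The linear term of $\langle C\rangle$ comes from configurations with one cooperating founder, who leaves descendants only if alone in its compartment. Thus

$$
R_T=\frac{p_1}{\mu V}\sum_\ell\langle Y_\ell\rangle, \tag{9}
$$

where $Y_\ell$ is the final number of cooperators when leaf $\ell$ is pure and all other founders defect.

Let $1=V_0<V_1<\dots<V_J=V$ be the numbers of leaves in the blocks containing $\ell$, and let $d_j=V_j/V_{j-1}$. Write the number of defectors arriving at step $j$ as $s_jKV_{j-1}$. As long as cooperators survive, Eq. (3) gives

$$
\Delta_j=\frac{(\Delta_{j-1}+s_j)\,d_j^\alpha}{(1+s_j)^\beta},\qquad \Delta_0=0. \tag{10}
$$

Without its denominator, this recursion has an increasing solution that ends at

$$
\hat\Delta=V^\alpha\sum_js_jV_{j-1}^{-\alpha}=\frac{\bar n}K\,V^\alpha z_\ell,
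\qquad
z_\ell=\sum_{j=1}^J\frac{V_j-V_{j-1}}{V_{j-1}^{\beta}}. \tag{11}
$$

Here $\bar n$ is an average, with deterministic weights, of the founder numbers of the other leaves. The sum $z_\ell$ measures exposure to defectors. Late arrivals count for little, because less growth remains to amplify them.

*Lower bound.* If $\hat\Delta<1$, cooperators survive every step and $\Delta_J\le\hat\Delta$. Hence $Y_\ell\ge KV(1-\hat\Delta)$ in all cases. In a regular tree all leaves have the same $z$, so

$$
R_T\ge e^{-\lambda}KV\left(1-\frac\mu K\,V^\alpha z\right). \tag{12}
$$

*Upper bound.* We show that the denominator in Eq. (10) is negligible for every tree. Let $\nu_0=n_{\max}/K\le K^{-1/\beta}$, so that $s_j\le\nu_0(d_j-1)$. Suppose $V\ge2$ and $Y_\ell>0$. Then $\Delta_j<1$ and $d_j>s_j/\nu_0$ imply $s_j/(1+s_j)<\nu_0^{1/r}$. For large $K$,

$$
s_j\le2\nu_0^{1/r}\min\{1,d_j-1\}\le3\nu_0^{1/r}\ln d_j .
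$$

Thus $(1+s_j)^\beta\le d_j^{\eta}$ with $\eta=3\beta\nu_0^{1/r}$. Since $s_1\ge1/K$,

$$
1>\Delta_J\ge V^{-\eta}\hat\Delta\ge V^{\alpha-\eta}/K .
$$

This forces $V\le K^{2/\alpha}$, and so $V^{-\eta}\ge\chi$, where $\chi=K^{-2\eta/\alpha}\to1$. Therefore $Y_\ell\le KV(1-\chi\hat\Delta)_+$. This also holds when $Y_\ell=0$ or $V=1$.

The last bound is convex in $\bar n$. By Jensen's inequality, its mean can only increase if $\bar n$ is replaced by a single founder number $n$. Summing over leaves gives

$$
R_L\le\frac{p_1K}{\mu}\left\langle M_L\!\left(\frac{\chi n}K\right)\right\rangle,
\qquad
M_L(\nu)=\sup_T\sum_\ell\left(1-\nu V^\alpha z_\ell\right)_+, \tag{13}
$$

where the supremum is over heights at most $L$.

### B. Optimal trees

Because of the positive part in Eq. (13), an unbalanced tree might gain by protecting some leaves at the expense of others. To exclude this we need an inequality for every subset of leaves.

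**Lemma.**

(i) *In any tree with $V$ leaves, every set $S$ of $W$ leaves satisfies*

$$
V^\alpha\sum_{\ell\in S}z_\ell\ \ge\ H_\infty\,(W^\beta-W). \tag{14}
$$

*Equality holds for the set of all leaves of a complete binary tree.*

(ii) *If the height is at most $L$, with $1\le L<\infty$, every leaf has $z_\ell\ge H_LV^{1/\sigma_L-\alpha}-L$.*

(iii) *For $1\le L\le\infty$ there are regular trees $T_U$ of height at most $L$ such that, as $U\to\infty$, $V\sim U$ and $V^\alpha z\sim H_LU^{1/\sigma_L}$. Their roots have at least $U^{\varepsilon_0}$ children, for some fixed $\varepsilon_0>0$.*

*Proof of (i).* Write $H=H_\infty$. A complete binary tree has $z=\sum_{j<J}2^{-j\alpha}=H(1-V^{-\alpha})$, which gives equality.

In general, $z_\ell$ is an upper Riemann sum of $\int_1^Vv^{-\beta}dv$. Resolving a multiple merger into binary ones refines the partition and cannot increase $z_\ell$. We may therefore assume that the tree is binary, and argue by induction on $V$. There is nothing to prove if $W\le1$.

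Let $W\ge2$. Suppose that the two subtrees of the root contain fractions $v_1\ge v_2$ of all leaves and fractions $u_1,u_2$ of $S$. Put $d_i=1/v_i$. A leaf with exposure $z'_\ell$ inside subtree $i$ has

$$
V^\alpha z_\ell=d_i^\alpha\left[(v_iV)^\alpha z'_\ell+d_i-1\right].
$$

By the induction hypothesis, the left side of Eq. (14) minus its right side is at least $W$ times

$$
HW^\alpha\left[\sum_iu_i\left(\frac{u_i}{v_i}\right)^\alpha-1\right]+\sum_iu_ih(d_i),
\qquad h(d)=(d-1-H)d^\alpha+H. \tag{15}
$$

The bracket is at least $\alpha\mathcal I$, where $\mathcal I=\sum_iu_i\ln(u_i/v_i)\ge0$.

Next we bound $h$. We have $h(1)=h(2)=0$. Let

$$
g(d)=\frac{(d-1)(d-2)}d,\qquad \kappa=2h'(2)=2^{\alpha+1}-\alpha H .
$$

Here $\kappa>0$, since $\alpha H\le2^\alpha/\ln2$. Ordered by exponent, the coefficients of

$$
h(d)-\kappa g(d)=d^\beta-(1+H)d^\alpha-\kappa d+(H+3\kappa)-2\kappa d^{-1}
$$

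change sign three times. By Descartes' rule for real exponents [13], there are at most three positive zeros, counted with multiplicity. These are $d=1$ and the double zero $d=2$. The function is positive at infinity, so $h\ge\kappa g$ on $[1,\infty)$.

Since $W\ge2$, expression (15) is at least

$$
\alpha2^\alpha H\left[\mathcal I+\theta\sum_iu_ig(d_i)\right],
\qquad
\theta=\frac{\kappa}{\alpha2^\alpha H}=\frac{2(1-2^{-\alpha})}\alpha-2^{-\alpha}.
$$

We have $0<\theta\le1$, the upper bound being equivalent to $\tanh(\tfrac12\alpha\ln2)\le\alpha/2$. By Jensen's inequality the last bracket is at least $-\ln\sum_iv_ie^{-\theta g(d_i)}$.

Put $y=v_2/v_1$ and $\delta=(1-y)/(1+y)$. Then $g(d_1)=-y\delta$ and $g(d_2)=\delta/y$. With $s=\theta\delta\in[0,1)$,

$$
(1+y)\sum_iv_ie^{-\theta g(d_i)}
=e^{sy}+ye^{-s/y}
\le\frac1{1-sy}+\frac{y^2}{y+s}
=1+y+\frac{sy}{1-sy}-\frac{sy}{y+s}.
$$

This is at most $1+y$, because $s\le\delta$ means $y+s\le1-sy$. Hence expression (15) is nonnegative.

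*Proof of (ii).* Repeat the last term of the chain $V_j$ until it has $L$ steps, and set $a_j=V_jV_{j-1}^{-\beta}$. Then $z_\ell\ge\sum_ja_j-L$. The weighted product telescopes:

$$
\prod_ja_j^{w_j}=V^{1/(1+\beta+\dots+\beta^{L-1})}=V^{1/\sigma-\alpha}. \tag{16}
$$

The weighted arithmetic–geometric mean inequality gives $\sum_ja_j\ge\prod_j(a_j/w_j)^{w_j}=H_LV^{1/\sigma-\alpha}$.

*Proof of (iii).* For finite $L$, let $Z=H_LU^{1/\sigma-\alpha}$, and merge $d_j=\lceil w_jZV_{j-1}^\alpha\rceil$ blocks at step $j$. Every $d_j$ is at least $w_jZ$, so $a_j\sim w_jZ$ and $z\sim Z$. Equation (16) then gives $V\sim U$.

For $L=\infty$, let $2^I$ be the largest power of two not exceeding $U^{1-1/(2r)}$. Merge in pairs $I$ times, and then merge $d=\lceil U/2^I\rceil$ blocks at once. Then $V\sim U$ and $d\ge U^{1/(2r)}$. Moreover $d\,2^{-I\alpha}=O(U^{-\alpha/2})$, so

$$
z=H_\infty(1-2^{-I\alpha})+(d-1)2^{-I\alpha}\to H_\infty .\qquad\blacksquare
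$$

We can now finish the proof of Result 1. Elementary maximization gives

$$
\max_{W\ge0}\left(W-\nu HW^{1+1/\sigma}\right)=\gamma\,\nu^{-\sigma}. \tag{17}
$$

For the lower bound, use $T_U$ in Eq. (12), with $U$ the maximizer for $\nu=\mu/K$, and apply Eq. (6).

For the upper bound, let $S$ be the set of leaves with a positive term in Eq. (13), and let $W=|S|\le V$. Fix $\varepsilon\in(0,1)$. By part (i) or (ii), there is a $W_0$, independent of the tree, such that

$$
V^\alpha\sum_{\ell\in S}z_\ell\ge(1-\varepsilon)HW^{1+1/\sigma}\qquad\text{whenever }W\ge W_0 .
$$

Thus $M_L(\nu)\le\max\{W_0,\gamma[(1-\varepsilon)\nu]^{-\sigma}\}$. In Eq. (13) the argument of $M_L$ is at most $\nu_0\to0$, so the second term is the larger one for large $K$. Averaging with Eq. (6) and letting $\varepsilon\to0$ proves Eq. (7). $\blacksquare$

The gain already appears at moderate capacities. For pairwise merging, Eq. (12) reads

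$$
R_T\ge e^{-\lambda}KV\left[1-\frac\mu K\,\frac{V^\alpha-1}{1-2^{-\alpha}}\right],\qquad V=2^J .
$$

This bound holds for every $\lambda$ and every cutoff $n_{\max}\le K$, since any founders left out of Eq. (9) contribute nonnegative terms. It gives the values below. Both points lie in the D phase of Ref. [7].

| $K$ | $b/c$ | $\lambda_0$ | $\lambda$ | Direct pooling, $Ke^{-\lambda}$ | Pairwise rounds | $R_T$ at least |
|---|---|---|---|---|---|---|
| $10^2$ | 2 | 4.6 | 5.5 | 0.41 | 2 | 1.09 |
| $10^4$ | 3 | 9.2 | 17 | $4.1\times10^{-4}$ | 14 | 1.78 |

### C. The C phase

Invasion does not imply takeover. At larger $x$, defectors profit from mixed founder groups, and more of them enter each merger. A slightly smaller tree compensates for this.

**Result 2.** *Let $1\le L\le\infty$. There is a constant $a$ such that, for every large $K$, one schedule of height at most $L$ satisfies $f_T(x)>x$ for all $0<x<1$ and all $\lambda\le\Lambda_L-a$. Under this schedule every positive initial frequency converges to $1$.*

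*Proof.* Take a regular tree, and call a block *seeded* if it contains a pure leaf. An unseeded block holds exactly the sum of the $\xi$ of its leaves.

Consider a seeded block of level $j$. Let $m\ge1$ be the number of its seeded children and $\bar\Delta$ their mean deficit. Let $sKV_{j-1}$ be the population of its unseeded children. We claim that

$$
\Delta\le(\bar\Delta+s)\,d_j^\alpha\,\min\{1,\,2^\beta m^{-\alpha}\}. \tag{18}
$$

At the merger, $C=m(1-\bar\Delta)KV_{j-1}$ and $D\le(m\bar\Delta+s)KV_{j-1}$, so $D/N\le\bar\Delta+s$. Let $m'$ children still contain cooperators. These children are full, so for $m'\ge1$ Eq. (3) gives $\Delta\le(\bar\Delta+s)(d_j/m')^\alpha$. This proves the first bound in Eq. (18) if $m'\ge1$, and the second if $m'\ge m/2$. In the remaining cases $\bar\Delta=1$ or $\bar\Delta\ge1/2$, respectively, and the claimed bound is at least one.

The sum of $\xi$ over a block has mean $V_jN_{\rm D}$. Given that the block is unseeded, its mean is larger, namely $V_jN_{\rm D}/(1-\pi)$. Hence

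$$
\langle s\mid\text{seeded}\rangle\le d_jN_{\rm D}/K\le2(d_j-1)N_{\rm D}/K .
$$

By independence of the children, the conditional mean of $\bar\Delta$ is the mean deficit of a seeded block of level $j-1$. Iterating the first bound in Eq. (18), we get at the root

$$
\langle\Delta\mid\text{seeded}\rangle
\le\langle(\bar\Delta+s)d_J^\alpha\mid\text{seeded}\rangle
\le\Gamma,\qquad \Gamma=\frac{2N_{\rm D}}K\,V^\alpha z. \tag{19}
$$

The root is seeded with probability $\Pi\ge V\pi(1-\pi)^{V-1}$. Also $\langle C\rangle\ge\Pi KV(1-\Gamma)$ and $\langle N\rangle\le\Pi KV+(1-\pi)^{V-1}VN_{\rm D}$. Therefore

$$
x'\ge\frac{1-\Gamma}{1+N_{\rm D}/(KV\pi)}. \tag{20}
$$

Fix $x_1$ with $1/(1+\sigma)<x_1<1$. Use the tree $T_U$ with $U=(\varepsilon K/\ln K)^\sigma$, where $\varepsilon$ is chosen below. Then $V^\alpha z\sim\varepsilon HK/\ln K$, and $KV$ is within a constant factor of $e^{\Lambda_L}$.

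*The range $x\le x_1$.* Given $n$, Chernoff's bound shows that $k\ge n(1-x_1)/2$ except with probability $e^{-n(1-x_1)/8}$. Since $\xi\le n^r$, it follows that $N_{\rm D}\le A_1\mu$ for a constant $A_1$.

As $\mu\le2r\ln K$, we can fix $\varepsilon$ so that $\Gamma\le(1-x_1)/2$. We then fix $a$ so that $A_1e^\lambda/(KV)\le(1-x_1)/4$. By Eq. (5), $\pi\ge p_1x\ge\mu e^{-\lambda}x$. Equation (20) now gives

$$
\frac{x'}x\ge\frac{x_1+(1-x_1)/2}{x+(1-x_1)/4}>1 .
$$

*The range $x\ge x_1$.* The cutoff can only increase $\pi$, so

$$
\pi\ge\frac{e^{\lambda x}-1}{e^\lambda-1}\ge xe^{-\lambda(1-x)} .
$$

With $\lambda\le(1+\sigma)\ln K$, this yields $\pi V\ge K^{(1+\sigma)x_1-1-o(1)}$, a positive power of $K$. The number $d$ of children of the root is also at least a positive power of $K$. Each child is seeded with probability at least $\frac12\min\{1,\pi V/d\}$. Hence, for some fixed $\delta>0$, any $d-1$ children include on average at least $2K^\delta$ seeded ones.

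If $m<K^\delta$ at the root, some child is unseeded and fewer than $K^\delta$ of the others are seeded. By a union bound and Chernoff's bound, this has probability at most $d(1-\pi)e^{-K^\delta/4}$. Otherwise we use the second bound in Eq. (18). Together with Eq. (19) and $N\le KV$, this gives

$$
1-x'\le\langle\Delta\rangle\le2^\beta K^{-\alpha\delta}\,\Gamma+d(1-\pi)e^{-K^\delta/4}.
$$

Finally, $1-\pi\le\mu(1-x)$ and $N_{\rm D}\le\langle n^{r+1}\rangle(1-x)$. Thus $\Gamma\le(1-x)\,O(\ln^rK)$, while $d\le V$ is polynomial in $K$. For large $K$ we obtain $1-x'\le(1-x)/2$.

Every orbit in $(0,1)$ is therefore increasing. By continuity its limit is the fixed point $1$. $\blacksquare$

By Result 1, $x=0$ is attracting under every schedule of height at most $L$ when $\lambda\ge\Lambda_L+\varepsilon$. Only the additive constant in Result 2 can be improved.

### D. The D phase

Direct pooling keeps $x=1$ stable when $\langle n^{r+1}\rangle<K$, that is, for $\lambda<\lambda_1\sim K^{1/(r+1)}$ [7]. Stepwise merging cannot extend survival beyond this scale, even through coexistence or oscillations.

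**Result 3.** *There is a constant $A$, depending only on $r$, such that if $AK^{1/(r+1)}\le\lambda\le n_{\max}/2$, then $f_T(x)<x$ for every schedule and every $0<x<1$. Every initial frequency below $1$ then converges to $0$.*

*Proof.* Put $y=1-x$ and $t=\lambda y$. We must show that $\langle yN-D\rangle<0$ at the root.

Call a block pure if all its leaves are pure. For an impure block $B$ with $v$ leaves, let $\bar\xi_B$ be the mean of $\xi$ over those leaves. Form $B$ by first mixing its impure children, which does not increase the total $P$. Then add the cooperators of its pure children, $K$ per leaf. During this addition $N\le vK$ and $D\ge v\bar\xi_B$, so

$$
\partial P/\partial C=r(N/D)^{r-1}\le r(K/\bar\xi_B)^{r-1}.
$$

Let $B(\ell)$ be the smallest impure block containing a pure leaf $\ell$. Growth conserves $P$, so an impure root satisfies

$$
P\le\sum_i\xi_i+rK^r\sum_{\ell\ {\rm pure}}\bar\xi_{B(\ell)}^{\,1-r},\qquad D\ge\sum_i\xi_i .
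$$

Young's inequality, applied to $N=(Py^{r-1})^{1/r}(D/y)^{1-1/r}$, gives $r(yN-D)\le y^rP-D$. A pure root has probability at most $\pi$, and then $yN-D=yKV$. Since $1-y^r\ge x$,

$$
\frac rV\langle yN-D\rangle\le-xN_{\rm D}
+r\pi\left[Ky+(Ky)^r\max_\ell\left\langle\bar\xi_{B(\ell)}^{\,1-r}\,\middle|\,\ell\text{ pure}\right\rangle\right]. \tag{21}
$$

Here $1/\bar\xi_{B(\ell)}$ is read as zero if the root is pure.

We bound the last average uniformly over trees. List the other leaves in the order in which they join $\ell$, breaking ties in a fixed way, and extend the list by independent copies. Let $\xi^{(1)},\xi^{(2)},\dots$ be the nonzero values, found at positions $G_1,G_1+G_2,\dots$. The gaps $G_i$ are independent geometric variables of mean $1/(1-\pi)$, and they are independent of the values.

If $B(\ell)$ has $j\ge1$ impure leaves, it has at most $G_1+\dots+G_{j+1}$ leaves in all. By the arithmetic–harmonic mean inequality,

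$$
\frac1{\bar\xi_{B(\ell)}}\le2\left(\sup_j\frac1j\sum_{i\le j}G_i\right)\left(\sup_j\frac1j\sum_{i\le j}\frac1{\xi^{(i)}}\right).
$$

For nonnegative i.i.d. variables $X_i$, the sample means form a reverse martingale. Doob's inequality [14] thus gives $\|\sup_jj^{-1}\sum_{i\le j}X_i\|_r\le\frac r{r-1}\|X_1\|_r$, where $\|X\|_r=\langle X^r\rangle^{1/r}$. It follows that

$$
\left\|1/\bar\xi_{B(\ell)}\right\|_r=O\!\left(\frac{\|1/\xi^{(1)}\|_r}{1-\pi}\right),
\qquad
N_{\rm D}\ge\frac{1-\pi}{\|1/\xi^{(1)}\|_r}, \tag{22}
$$

the second bound by Jensen's inequality.

It remains to estimate Poisson moments. Before truncation, $k$ and $n-k$ are independent Poisson variables of means $t$ and $\lambda x$. Given $k\ge1$, the variable $k$ is stochastically at most $1+{\rm Poi}(t)$, and $n$ lies stochastically between $\max\{1,{\rm Poi}(\lambda)\}$ and $1+{\rm Poi}(\lambda)$. By Markov's inequality, $n\le n_{\max}$ has probability at least $1/2$, given either $k\ge1$ or $n\ge1$. Consequently

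$$
1-\pi\ge\frac{1-e^{-t}}2\ge\frac t{2(1+t)},\qquad \pi\le2e^{-t},\qquad
\|1/\xi^{(1)}\|_r=O\!\left(\frac{(1+t)^{r-1}}{\lambda^r}\right).
$$

The last estimate is the Cauchy–Schwarz inequality applied to $1/\xi=k^{r-1}n^{-r}$. Since $\pi/x$ increases with $x$, using the middle estimate at $\max\{x,1/2\}$ gives $\pi\le4xe^{-t/2}$.

Set $\xi_*=t\lambda^r(1+t)^{-r}$ and $u=Ky/\xi_*=K(1+t)^r/\lambda^{r+1}$. By Eq. (22), $N_{\rm D}\ge\xi_*/A_2$ and the conditional average in Eq. (21) is $O(\xi_*^{1-r})$. Therefore

$$
\frac rV\langle yN-D\rangle\le x\xi_*\left[-\frac1{A_2}+A_3e^{-t/2}(u+u^r)\right],
$$

with $A_2$ and $A_3$ depending only on $r$. If $K/\lambda^{r+1}\le1$, the second term is $O(K/\lambda^{r+1})$ uniformly in $t$. The bracket is thus negative when $A$ is large enough. $\blacksquare$

## IV. Interrupted Growth

So far every block has finished growing before it is merged. Now prescribe a duration in $[0,\infty]$ for each block, leaves included, independently of its contents. Growth stops at capacity or at the end of this duration, whichever comes first. Cooperators from mixed founder groups can then reach the pool. This raises the optimal invasion threshold by at most a constant. We include direct pooling by setting $\sigma_0=0$ and $\Lambda_0=\ln K$.

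**Result 4.** *Let $0\le L\le\infty$. There is a constant $a'$ such that, for large $K$ and $\Lambda_L+a'\le\lambda\le n_{\max}/2$, every schedule of height at most $L$ has $R_T<1$ for any durations that are not all zero.*

*Proof.* Let $Y_{\ell,n}$ be the final number of cooperators descended from a single cooperating founder, placed in leaf $\ell$ with $n-1$ defectors. Equation (9) becomes

$$
R_T=\frac1V\sum_\ell\sum_n\frac{np_n}\mu\langle Y_{\ell,n}\rangle .
$$

Fix $\ell$. Let $\tau/c$ be the total duration prescribed along its path to the root, and put $\phi=1-e^{-\tau}$.

*Mixed founders.* For $n\ge2$, every leaf has $P\le K$. By subadditivity, no block has $P$ above its capacity. Since $N<P$ while cooperators are present, capacity never stops their dynamics. By Eq. (1) the ratio $C/D$, initially $1/(n-1)$, decays at rate $c$, and mergers only lower it. Integrating $\dot C/C=b\rho-c$ with $\rho\le C/D$ gives

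$$
Y_{\ell,n}\le\exp\left(-\tau+\frac{r\phi}{n-1}\right)\le e^{-\tau}+\frac{e^r\phi}{n-1}. \tag{23}
$$

*A lone founder.* Write $Y=Y_{\ell,1}$. We claim that

$$
\langle Y\rangle\le Y_*=A_4K(K/\lambda)^\sigma \tag{24}
$$

for a constant $A_4\ge e^r$. This is clear if $V=1$. Otherwise consider

$$
\Omega=P-D=D\left[(1+C/D)^r-1\right].
$$

It satisfies $rC\le\Omega\le rC(1+C/D)^{r-1}$, and neither growth nor the addition of defectors increases it. Just after merger $j$, we have $C\le KV_{j-1}$ and $D\ge s_jKV_{j-1}$, in the notation of Sec. III A. Hence, for every $j$,

$$
Y\le KV_{j-1}(1+1/s_j)^{r-1}. \tag{25}
$$

For $L=\infty$, take $j=1$. This gives $Y\le K(2K/n')^{r-1}$, where $n'$ is the founder number of one fixed leaf joining at that step. Equation (24) follows from Eq. (6).

For finite $L$, let $\bar n_j$ be the mean founder number of the leaves joining at step $j$, and let $n_*=\min_j\bar n_j$. Put $X=Y/(2^{r-1}K)\le V$. Suppose $X>1$, and let $I$ be the first index with $V_I\ge X$. For $j\le I$, Eq. (25) forces $s_j<1$, and then $s_jV_{j-1}^{-\alpha}\le X^{-\alpha}$. Summing over $j\le I$ gives

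$$
n_*z'/K\le LX^{-\alpha},
$$

where $z'$ is the exposure of $\ell$ inside its $I$th block. We have $z'\ge1$, and part (ii) of the Lemma gives $z'+L\ge X^{1/\sigma-\alpha}$. Thus $X\le[L(L+1)K/n_*]^\sigma$, which is also true when $X\le1$. By Jensen's inequality, $\langle n_*^{-\sigma}\rangle\le L\langle n^{-\sigma}\rangle$. This proves Eq. (24).

*Combining the bounds.* If $\tau\le1$, then $Y\le e^{(r-1)\tau}\le e^{-\tau}+2e^r\phi$. If $\tau>1$, then $\phi>1/2$. In both cases $\langle Y\rangle\le e^{-\tau}+2\phi Y_*$. With Eq. (23) and $n/(n-1)\le2$,

$$
\sum_n\frac{np_n}\mu\langle Y_{\ell,n}\rangle\le1-\phi\left[1-\frac{2e^r}\mu-\frac{2p_1}\mu Y_*\right].
$$

By Eq. (6) and the definition of $\Lambda_L$, the bracket exceeds $1/2$ when $a'$ and $K$ are large. At least one leaf has $\phi>0$, so $R_T<1$. $\blacksquare$

## V. Conclusions

Under direct pooling, a lone cooperator can leave at most $K$ descendants, which gives the threshold $\ln K$. Stepwise coalescence lets those descendants fill the unused capacity of neighboring compartments. If the space is offered gradually, their number can reach the order of $K(K/\lambda)^{b/c-1}$. For fixed $b/c$ and large $K$, one intermediate step multiplies the threshold by $2-c/b$, and repeated pairwise merging multiplies it by $b/c$. A larger benefit therefore helps cooperators to invade, whereas $\lambda_0$ does not depend on it. Pairwise merging needs no information about the contents of the compartments, and it can be carried out between adjacent intervals of a line.

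No schedule fixed in advance improves the factor $b/c$, and interrupting growth changes the optimal threshold by at most a constant. When groups finish growing before they merge, the scale $K^{c/(b+c)}$ beyond which cooperators die out is the same for the best schedule as for direct pooling. We have not determined the best constants in Results 2–4.

Two assumptions matter for the interpretation. First, the dynamics halts in a full block. If selection ran to completion there, every block containing a defector would lose its cooperators and the gain would vanish. Second, the pool is infinite. The gain comes from rare founders with very many descendants, and the optimal trees of unrestricted height contain of order $(K/\lambda)^{b/c-1}$ compartments. Finite pools, schedules that respond to the observed populations, and ratios $b/c$ that grow with $K$ remain to be studied.

## References

[1] J. Maynard Smith, Nature **201**, 1145 (1964).

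[2] J. S. Chuang, O. Rivoire, and S. Leibler, Science **323**, 272 (2009).

[3] J. Cremer, A. Melbinger, and E. Frey, Sci. Rep. **2**, 281 (2012).

[4] A. Melbinger, J. Cremer, and E. Frey, J. R. Soc. Interface **12**, 20150171 (2015).

[5] L. Geyrhofer and N. Brenner, BMC Ecol. **20**, 14 (2020).

[6] A. Blokhuis, D. Lacoste, P. Nghe, and L. Peliti, Phys. Rev. Lett. **120**, 158101 (2018).

[7] J. J. Arenzon and L. Peliti, *Emergent cooperative behavior in transient compartments*, arXiv:2305.01059 (2023).

[8] G. J. Szöllősi and I. Derényi, *Evolutionary games on minimally structured populations*, arXiv:0704.0357 (2007).

[9] J. Antonovics, S. D. Veresoglou, and M. C. Rillig, arXiv:1905.03669 (2019).

[10] M. S. Datta, K. S. Korolev, I. Cvijovic, C. Dudley, and J. Gore, Proc. Natl. Acad. Sci. **110**, 7354 (2013).

[11] J. D. Van Dyken, M. J. I. Müller, K. M. L. Mack, and M. M. Desai, Curr. Biol. **23**, 919 (2013).

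[12] E. Bastiaans, A. J. M. Debets, and D. K. Aanen, Nat. Commun. **7**, 11435 (2016).

[13] G. J. O. Jameson, Math. Gazette **90**, 223 (2006).

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. (Cambridge University Press, 2019), Chap. 4.
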